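\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lam}{\bm{\lambda}}

\begin{document}
\title{Optimal Control of Wireless Computing Networks over All Single-Slot Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An augmented information service carries data through a chain of functions hosted by the nodes of a network. Feng, Llorca, Tulino and Molisch gave a distributed control algorithm for wireless networks of this kind, with superposition codes that are fixed in advance. We remove that restriction. We consider orthogonal Gaussian broadcast channels with bounded, Markov-modulated gains that are learned one slot late, and i.i.d.\ arrivals of finite variance. We allow every code whose messages are decoded from a single slot without side information, and characterize the resulting capacity region and minimum cost. We then give a distributed algorithm that uses $L$ layers with an explicit power split and adapts their rates and contents to the queues. It achieves the capacity region up to the factor $1+50\theta$, where $\theta=\frac1L\ln\bigl(1+\frac1L\ln(1+\mathrm{SNR})\bigr)$ and $\mathrm{SNR}$ is the peak signal-to-noise ratio. In the worst case, no policy with $L$ layers improves the order of $\theta$. For input rates interior to the region, $\lceil\sqrt V\rceil$ layers give an $[O(1/V),O(V)]$ cost-delay tradeoff against all single-slot codes, without knowledge of arrival or channel statistics. On suitable $N$-node networks, the throughput gain over the best fixed code approaches $N-1$.
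\end{abstract}

\section{Introduction}

In an \emph{augmented information (AgI) service}, what the user receives is the output of a chain of functions applied to a source stream. When the functions can run on wireless devices, a controller must decide where to compute, how to route, and how to encode each transmission. The last decision is delicate, because a transmitter does not yet know which of its neighbors will have a good channel.

Feng, Llorca, Tulino and Molisch \cite{FLTM} studied this problem by combining cloud network control \cite{DCNC}, Lyapunov drift-plus-penalty \cite{Neely}, diversity backpressure routing \cite{DIVBAR} and the broadcast approach \cite{SS}. Their main theorem gives an $[O(1/V),O(V)]$ cost-delay tradeoff for their dynamic wireless computing network control (DWCNC) algorithm. Its benchmark is tied to a given code. The decoding thresholds and powers of the layers are inputs, all layers carry the same commodity at a given time, and the optimization of the powers is explicitly left aside.

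Other work on network control addresses different aspects of the problem. The dependence of the backlog on $V$ can be reduced under additional structural assumptions \cite{Neely07,HN}. Receivers can accumulate mutual information across slots \cite{YLD,FM}, and service chains can be replaced by directed acyclic graphs \cite{DAG}.

The choice of layers has its own literature. Tse \cite{Tse} maximized weighted rates on Gaussian broadcast channels by means of marginal utility functions. Yeh and Cohen \cite{YC} used queue lengths as the weights when the transmitter knows the channel. Yoo, Liu, Shamai and Tian \cite{YLST} applied Tse's functions to the broadcast approach on one link, and found its worst-case loss against the ergodic capacity. Closest to our setting, Cui, Ho and Kliewer \cite{CHK} considered single-rate and superposition transmission in interference-free fading networks, and optimized physical-layer rates jointly with a backpressure-type routing. It has been observed that a few layers often come close to a continuum \cite{LLTF,TSS}, and layer allocations can be learned from samples \cite{KSS}. We are not aware of an earlier tight bound on the loss from using $L$ layers that holds for all fading laws, even on one link. Such uniformity is what a network needs, because the effective fading law seen by a transmitter changes with the queues.

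In this paper we make the code part of the control decision. The results below hold in the model of Section~\ref{sec:model}: orthogonal channels, bounded gains known one slot late, and decoding within each slot.
\begin{enumerate}
\item We characterize the capacity region and minimum cost over all single-slot codes, with multi-copy routing allowed (Theorem~\ref{thm:cap}).
\item For any given layer powers, we give a distributed algorithm that satisfies bounds of the same form as \cite[Theorem~2]{FLTM}, against a benchmark that may change the threshold and commodity of every layer in every slot. It needs no statistics, and needs two moments of the arrivals instead of four (Theorem~\ref{thm:main}(a)).
\item We give a closed-form power split with which the algorithm is within a factor $1+50\theta$ of all single-slot codes, where
\begin{equation}\label{eq:theta}
\theta=\theta(L,\kappa)\triangleq\frac1L\ln\Bigl(1+\frac\kappa L\Bigr),\qquad \kappa\triangleq\ln(1+\text{peak SNR}).
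\end{equation}
The split does not depend on the fading law, the traffic or the topology (Theorem~\ref{thm:main}(b)).
\item We prove that a factor $1+\Omega(\theta)$ is unavoidable in the worst case with $L$ layers, even if powers adapt too. We also show that the best fixed code can lose a factor approaching $N-1$ on $N$ nodes (Theorem~\ref{thm:lower}).
\end{enumerate}
We improve the throughput and cost benchmarks of \cite{FLTM}, not the order of the tradeoff in $V$. The drift method and the marginal utility formula are borrowed from the works above. The main new ingredients are the universal split, its analysis, and the matching lower bound.

Section~\ref{sec:model} describes the model and Section~\ref{sec:cap} the capacity region. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:perf} its guarantees, and Section~\ref{sec:lower} the worst-case networks. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

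\section{System Model}\label{sec:model}

\subsection{Network Model}
There are $N$ nodes, and time is slotted. In each slot, node $i$ selects one of finitely many processing levels and one of finitely many transmission levels. Processing level $k$ provides $R_{i,k}$ operations at cost $w^{\rm pr}_{i,k}\ge0$. Transmission level $k$ provides power $P_{i,k}$ at cost $w^{\rm tr}_{i,k}\ge0$. Level $0$ provides nothing and is free, and the other levels provide positive amounts. We write $h(t)$ for the total cost in slot $t$ and $\bar w$ for its largest possible value.

\subsection{Service and Computing Model}
The service is a chain of $M$ functions. Commodity $c=(d,m)$, $0\le m\le M$, consists of the data for destination $d$ that has passed through the first $m$ functions. Function $m$ spends $r^{(m)}>0$ operations to turn one unit of $(d,m-1)$ into $\xi^{(m)}>0$ units of $(d,m)$. Data is arbitrarily divisible.

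\subsection{Wireless Transmission Model}
Each node transmits on its own Gaussian broadcast channel with unit noise. The power gain of link $(i,j)$ in slot $t$ is $g_{ij}(t)\in[0,\bar g]$, and $\kappa\triangleq\ln(1+\bar g\max_{i,k}P_{i,k})$. The network state $S(t)$ is a finite irreducible Markov chain with transition matrix $\Pi$ and stationary law $\pi$. Given the past and the decisions for slot $t$, the joint law of $S(t)$ and the gains in slot $t$ depends only on $S(t-1)$. The gains may be continuous and correlated across links. Unbounded fading is covered after clipping at $\bar g$, which amounts to forbidding decoding thresholds above $\bar g$.

A \emph{single-slot code} of power $P$ is a finite list of independent messages. Message $\nu$ carries $R_\nu$ units of one commodity $c_\nu$. It has a threshold $g_\nu\in(0,\bar g]$ and is obtained by the receivers whose gain is at least $g_\nu$. This form is natural because a receiver can simulate any weaker one. We require only that the rates be achievable, by some encoder, on the Gaussian broadcast channel with gains $g_\nu$. As in \cite{FLTM}, slots are long enough to neglect decoding errors. Rates are in nats per normalized slot.

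By Bergmans' theorem \cite{Berg}, if $g_1\le\dots\le g_n$, the rates are achievable if and only if there are $P=z_0\ge\dots\ge z_n=0$ with
\begin{equation}\label{eq:berg}
R_\nu\le\int_{z_\nu}^{z_{\nu-1}}\frac{g_\nu}{1+g_\nu z}\,dz,\qquad \nu=1,\dots,n.
\end{equation}
In particular, the total rate of any code is at most $\kappa$.

A \emph{power split} $\mathbf z$ assigns to each node $i$ and level $k\ge1$ a sequence $P_{i,k}=z_0>\dots>z_L=0$. Layer $l$ has power $z_{l-1}-z_l$, and at threshold $g$ it has rate
\begin{equation}\label{eq:rho}
\rho_l(g)\triangleq\ln\frac{1+gz_{l-1}}{1+gz_l}=\int_{z_l}^{z_{l-1}}\frac{g}{1+gz}\,dz.
\end{equation}
We consider three code families $\C$:
\begin{itemize}
\item $\C=*$: all single-slot codes;
\item $\C=L$: the single-slot codes with at most $L$ distinct thresholds;
\item $\C=\mathbf z$: the codes with split $\mathbf z$, any thresholds $g_1\le\dots\le g_L$, and rates $\rho_l(g_l)$, where each layer may be shared among commodities in any way.
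\end{itemize}
A \emph{fixed code}, as in \cite{FLTM}, has a given split and given thresholds, and is time-shared among the commodities. It belongs to the family of its split.

\subsection{Communication Protocol}
Levels and codes are chosen from the history before the current gains are known. After the transmissions, each transmitter learns which receivers decoded each message and decides who keeps it. At the end of slot $t$, node $i$ knows $S(t)$ and its outgoing gains, whether or not it transmitted. DWCNC likewise uses the previous state in every slot. Control signaling is free.

A policy may keep several copies of a piece of data, possibly at different stages of the chain. It may not discard the last copy of an undelivered piece. Combining the signals of several slots, and decoding with the help of overheard data, are outside the model.

\subsection{Queuing Model}
Let $Q_i^c(t)$ be the amount of commodity $c$ at node $i$ at the start of slot $t$, counting all copies. Commodity $(d,M)$ leaves on reaching $d$, so $Q_d^{(d,M)}=0$. Vectors such as $\mathbf Q(t)$ and the all-ones vector $\one$ are indexed by the remaining queues. The initial backlog is finite and deterministic.

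The arrival vectors $\mathbf a(t)$ are i.i.d.\ and independent of the channels, with mean $\lam$ and finite second moments. They may contain any commodity. Data that enters a queue in slot $t$ is available from slot $t+1$. We write $\|\cdot\|$ for the $\ell_1$ norm.

\subsection{Network Objective}
A policy is \emph{rate stable} if $\mathbf Q(t)/t\to0$ with probability $1$. The aim is to minimize the time average of $h(t)$ among rate stable policies.

\section{Wireless Computing Network Capacity Region}\label{sec:cap}

Attach a price $q_i^c\ge0$ to each queue, with $q_d^{(d,M)}=0$. Define the processing and differential weights
\[
W_i(\mathbf q)\triangleq\max_{d,\,m<M}\frac{[q_i^{(d,m)}-\xi^{(m+1)}q_i^{(d,m+1)}]^+}{r^{(m+1)}},
\qquad W_{ij}^c(\mathbf q)\triangleq[q_i^c-q_j^c]^+ .
\]
Given $\mathbf q$ and the previous state $s$, a unit sent by node $i$ at threshold $g$ is worth
\begin{equation}\label{eq:omega}
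\omega_i^c(g)\triangleq\E\Bigl\{\max_{j:\,g_{ij}(t)\ge g}W_{ij}^c(\mathbf q)\Bigm|S(t-1)=s\Bigr\},
\qquad \omega_i(g)\triangleq\max_c\omega_i^c(g),
\end{equation}
where an empty maximum is $0$. These functions are bounded, non-increasing and left-continuous. Hence the maxima over $g\in(0,\bar g]$ below are attained.

Let $U^\C_{i,k}(\mathbf q,s)$ be the supremum of $\sum_\nu R_\nu\omega_i^{c_\nu}(g_\nu)$ over the codes of power $P_{i,k}$ in $\C$, with $U^\C_{i,0}=0$. Put
\begin{align}
H^\C(\mathbf q,s)&\triangleq\sum_i\max_k\{R_{i,k}W_i(\mathbf q)-w^{\rm pr}_{i,k}\}
+\sum_i\max_k\{U^\C_{i,k}(\mathbf q,s)-w^{\rm tr}_{i,k}\},\label{eq:H}\\
\bar h^\C(\lam)&\triangleq\sup_{\mathbf q\ge0}\{\mathbf q\cdot\lam-H^\C(\mathbf q)\},
\qquad H^\C(\mathbf q)\triangleq\sum_s\pi_sH^\C(\mathbf q,s).\label{eq:hbar}
\end{align}
Let $H_0^\C$ be $H^\C$ with all costs set to zero, and define
\[
\Lambda^\C\triangleq\{\lam\ge0:\ \mathbf q\cdot\lam\le H_0^\C(\mathbf q)\text{ for all }\mathbf q\ge0\}.
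\]
This set is closed, convex and closed downward. The function $H_0^\C$ is positively homogeneous, and $H_0^\C-\bar w\le H^\C\le H_0^\C$. Therefore the convex function $\bar h^\C$ takes values in $[0,\bar w]$ on $\Lambda^\C$ and is infinite at every other $\lam\ge0$.

\begin{thm}\label{thm:cap}
\begin{enumerate}
\item[(a)] If a policy with codes in $\C$ is rate stable, then $\lam\in\Lambda^\C$ and, with probability $1$, $\liminf_t\frac1t\sum_{\tau<t}h(\tau)\ge\bar h^\C(\lam)$.
\item[(b)] The utility weights are
\begin{equation}\label{eq:U}
U^*_{i,k}=\int_0^{P_{i,k}}\max_g\frac{g\,\omega_i(g)}{1+gz}\,dz,\qquad
U^{\mathbf z}_{i,k}=\sum_{l=1}^L\max_g\omega_i(g)\rho_l(g).
\end{equation}
\item[(c)] Let $\C$ be $*$ or $\mathbf z$, and let $\lam+\epsilon\one\in\Lambda^\C$ for some $\epsilon>0$. Then there are rate stable single-copy policies with codes in $\C$ whose average cost is, with probability $1$, arbitrarily close to $\bar h^\C(\lam)$.
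\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:cap}.\end{proof}

Suppose that every queue can be drained, in the sense that $\Lambda^\C$ contains a positive multiple of $\one$. By convexity, the vectors in (c) are then dense in $\Lambda^\C$. So $\Lambda^*$ and $\Lambda^{\mathbf z}$ are the capacity regions of their families.

Our characterization conditions on the \emph{previous} state. The program in \cite[Theorem~1]{FLTM} lets the resource allocation depend on the current state, which a transmitter does not know, and it can understate the cost. For example, take one i.i.d.\ on-off link with success probability $p$, unit rate and unit cost per attempt. That program gives cost $\lambda$, whereas a causal policy pays at least $\lambda/p$. We therefore compare with what causal policies can achieve.

\section{Dynamic Wireless Computing Network Control Algorithm}\label{sec:alg}

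\subsection{The Layer-Adaptive Algorithm}
The algorithm takes a parameter $V>0$ and a split $\mathbf z$. In slot $t$ it uses the prices $\mathbf q=\mathbf Q(t)$ and the state $s=S(t-1)$.

\medskip\noindent\textbf{Layer-Adaptive DWCNC (LA-DWCNC):}

\underline{Local processing decisions} (as in \cite{FLTM}): Node $i$ selects a level maximizing $R_{i,k}W_i(\mathbf q)-Vw^{\rm pr}_{i,k}$, and idles if the maximum is $0$. It devotes all operations to a commodity attaining $W_i(\mathbf q)$.

\underline{Local transmission decisions:}
\begin{enumerate}
\item Compute $\omega_i^c$ from \eqref{eq:omega}. If the conditional law of the gains is unknown, use the empirical law of the node's outgoing gains in the past slots that followed state $s$. Any law may be used before the first sample.
\item For each level $k\ge1$ and each layer $l$, find a pair $(g_l,c_l)$ maximizing $\omega_i^c(g)\rho_l(g)$. Take the smallest maximizing $g$, and break ties in $c$ by a fixed order.
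\item Select a level maximizing $\sum_l\omega_i^{c_l}(g_l)\rho_l(g_l)-Vw^{\rm tr}_{i,k}$, and stay silent if the maximum, including level $0$, is $0$. Otherwise send $\rho_l(g_l)$ units of commodity $c_l$ on layer $l$.
\item After the feedback, hand layer $l$ to a receiver with the largest positive $W_{ij}^{c_l}$ among those with $g_{ij}(t)\ge g_l$. If there is none, keep the data.
\end{enumerate}
A node that is short of data fills its layers or its processor with dummy units, which are then discarded.

Step 2 treats the layers separately, although successive decoding needs ordered thresholds. The order is automatic.

\begin{lem}\label{lem:order}
Let $\omega\ge0$ be a function on $(0,\bar g]$ that is not identically zero. If $g_l$ maximizes $\omega(g)\rho_l(g)$ for each $l$, then $g_1\le\dots\le g_L$.
\end{lem}
\begin{proof}See Appendix~\ref{app:lem}.\end{proof}

\subsection{A Universal Power Split}
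For a level of power $P$, let $\kappa_P=\ln(1+\bar gP)$. The \emph{universal split} with $L$ layers is
\begin{equation}\label{eq:split}
z_l=\frac{e^{\kappa_P-x_l}-1}{\bar g},\qquad
x_l=\frac{L^2}{\kappa_P}\Bigl[\Bigl(1+\frac{\kappa_P}{L}\Bigr)^{l/L}-1\Bigr]^2,\qquad 0\le l\le L.
\end{equation}
Since $x_0=0$ and $x_L=\kappa_P$, we have $z_0=P$ and $z_L=0$.

\begin{lem}\label{lem:split}
For the split \eqref{eq:split} and every bounded, non-increasing, left-continuous $\omega\ge0$ on $(0,\bar g]$,
\[
\int_0^P\max_g\frac{g\,\omega(g)}{1+gz}\,dz\le\bigl(1+50\,\theta(L,\kappa_P)\bigr)\sum_{l=1}^L\max_g\omega(g)\rho_l(g).
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:lem}.\end{proof}

An error of order $1/L^2$ is classical when a fixed convex function is approximated by $L$ tangents \cite{Rote}. Lemma~\ref{lem:split} bounds the \emph{relative} error for all $\omega$ with one grid, and its dependence on the SNR turns out to be tight.

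\section{Performance Analysis}\label{sec:perf}

\begin{thm}\label{thm:main}
There is a constant $B$, independent of $V$, $L$ and the split, for which the following hold.
\begin{enumerate}
\item[(a)] For any split $\mathbf z$ and any $\epsilon>0$ with $\lam+\epsilon\one\in\Lambda^{\mathbf z}$, LA-DWCNC is rate stable, with known or empirical channel laws. With probability $1$,
\begin{align}
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}h(\tau)&\le\bar h^{\mathbf z}(\lam)+\frac BV,\label{eq:cost}\\
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\|\mathbf Q(\tau)\|&\le
\frac{B+V[\bar h^{\mathbf z}(\lam+\epsilon\one)-\bar h^{\mathbf z}(\lam)]}{\epsilon}.\label{eq:backlog}
\end{align}
\item[(b)] For the universal split with $L$ layers and $\gamma=1+50\,\theta(L,\kappa)$,
\[
\Lambda^*\subseteq\gamma\Lambda^{\mathbf z},\qquad \bar h^{\mathbf z}(\lam)\le\bar h^*(\gamma\lam)\quad\text{for all }\lam\ge0.
\]
\end{enumerate}
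\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

By Theorem~\ref{thm:cap}(a), the benchmark in (a) is at least as demanding as every fixed code with split $\mathbf z$. Part (b) extends the comparison to all single-slot codes.

\begin{cor}\label{cor}
Let $\lam+\epsilon\one\in\Lambda^*$ with $\epsilon>0$, and put $\sigma=\epsilon/(2\|\lam\|_\infty+\epsilon)$. If $50\,\theta(L,\kappa)\le\sigma$, then LA-DWCNC with the universal split is rate stable. With probability $1$, its average cost and average backlog are at most
\[
\bar h^*(\lam)+\frac BV+\frac{50\,\bar w\,\theta(L,\kappa)}{\sigma}
\qquad\text{and}\qquad\frac{2(B+V\bar w)}{\epsilon},
\]
respectively.
\end{cor}
\begin{proof}
We have $\gamma\le1+\sigma$ and $(1+\sigma)(\lam+\frac\epsilon2\one)\le\lam+\epsilon\one$. Hence $\lam+\frac\epsilon2\one\in\Lambda^{\mathbf z}$ and $(1+\sigma)\lam\in\Lambda^*$. Convexity gives $\bar h^*(\gamma\lam)\le\bar h^*(\lam)+\bar w(\gamma-1)/\sigma$. Now apply Theorem~\ref{thm:main} with $\epsilon/2$.
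\end{proof}

Since $\theta\le\kappa/L^2$, taking $L=\lceil\sqrt V\rceil$ gives, for large $V$, an $[O(1/V),O(V)]$ tradeoff against all single-slot codes.

\section{Worst-Case Networks}\label{sec:lower}

The next theorem shows what is lost by limiting the number of layers, and by fixing the code.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(a)] There is an absolute constant $c_0>0$ with the following property. For every $L\ge1$ and $\kappa>0$, there is a two-node network with i.i.d.\ gains and peak SNR at most $e^\kappa-1$ whose maximum throughput over all single-slot codes is at least $1+c_0\theta(L,\kappa)$ times that over codes with at most $L$ thresholds.
\item[(b)] For every $N\ge2$ and $\delta\in(0,1)$, there are an $N$-node network with constant gains and an input vector $\lam$ such that LA-DWCNC with one layer stabilizes $\lam$, while no policy using a fixed code stabilizes $\lam/[(1-\delta)(N-1)]$. The fixed code may have any number of layers, with any powers and thresholds.
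\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Theorems~\ref{thm:main}(b) and \ref{thm:lower}(a) show that the worst-case price of $L$ layers is
\[
1+\Theta\Bigl(\frac1L\ln\Bigl(1+\frac{\ln(1+\mathrm{SNR})}{L}\Bigr)\Bigr),
\]
uniformly in $L$ and the peak SNR. The lower bound allows the powers to vary with the queues and the statistics. Thus, once thresholds and commodities adapt, optimizing the powers can reduce the worst-case loss only by a constant factor.

\section{Conclusion}\label{sec:concl}
For orthogonal channels with bounded gains and delayed state information, we determined the capacity region and minimum cost of a wireless computing network over all single-slot codes. A distributed algorithm with a universal power split approaches both, and its throughput loss with $L$ layers has the best possible worst-case order. We have not optimized the constants, so this is an order result and gives only a loose guarantee for a few layers. Codes that span several slots or exploit overheard data can do better, and our converse does not cover them.

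\appendices

\section{Proof of Theorem \ref{thm:cap}}\label{app:cap}

\subsection{Proof of Necessity}
Fix $\mathbf q$. Value a copy of a piece of data at its size times the price of its queue. Value the piece at the minimum over its copies, and at $0$ once it is delivered. Let $X(t)$ be the total value of all pieces. Then $0\le X(t)\le\mathbf q\cdot\mathbf Q(t)$.

Discarding a copy cannot lower $X$. Creating a copy from an existing one lowers the value of the piece by at most the positive part of the difference between the values of these two copies. If several copies are created, the decrease is at most the largest such difference. Hence
\[
X(t+1)\ge X(t)+\mathbf q\cdot\mathbf a(t)-D(t),
\]
where, for the processing levels $k_i$ and the codes chosen in slot $t$,
\[
D(t)=\sum_i\Bigl[R_{i,k_i}W_i(\mathbf q)+\sum_{\nu\text{ sent by }i}R_\nu\max_{j:\,g_{ij}(t)\ge g_\nu}W_{ij}^{c_\nu}(\mathbf q)\Bigr].
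\]
Rate stability gives $X(t)/t\to0$, so the lower time average of $D(t)$ is at least $\mathbf q\cdot\lam$.

The variables $D(t)-h(t)$ are bounded. Given the past and the decisions for slot $t$, their mean is at most $H^\C(\mathbf q,S(t-1))$. By the martingale strong law and the ergodic theorem, their upper time average is at most $H^\C(\mathbf q)$. So the lower time average of $h(t)$ is at least $\mathbf q\cdot\lam-H^\C(\mathbf q)$ with probability $1$. Apply this along a sequence of prices approaching the supremum in \eqref{eq:hbar}. Since $h(t)\le\bar w$, we also get $\lam\in\Lambda^\C$. This proves (a).

\subsection{Utility Weights and Sufficiency}
The sum in \eqref{eq:U} is an upper bound on $U^{\mathbf z}_{i,k}$, and it is attained by Lemma~\ref{lem:order}. By \eqref{eq:berg}, a code whose thresholds lie in a set $T$ satisfies
\begin{equation}\label{eq:T}
\sum_\nu R_\nu\omega_i^{c_\nu}(g_\nu)\le\int_0^{P_{i,k}}\max_{g\in T}\frac{g\,\omega_i(g)}{1+gz}\,dz.
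\end{equation}
So $U^*_{i,k}$ is at most the integral in \eqref{eq:U}. Lemma~\ref{lem:split} with $L\to\infty$ gives the reverse inequality, which proves (b).

Part (c) follows from Theorem~\ref{thm:main}(a) and Corollary~\ref{cor} with large $V$ and, for $\C=*$, large $L$. Their proofs use only parts (a) and (b).

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Part (a)}
We use the drift-plus-penalty method \cite{Neely}. See \cite{HNM} for earlier bounds under Markov states and \cite{Neely1} for earlier bounds with probability $1$. Here the Markov state is handled by the standard Poisson equation correction.

Let $\F_t$ be the history at the start of slot $t$, which determines the levels and codes for that slot. Let $|\cdot|$ be the Euclidean norm. The letter $C$ denotes constants that do not depend on $V$, $L$ or the split.

\emph{One-slot drift.} Let $o_i^c(t)$ and $n_i^c(t)$ be the amounts that the algorithm moves out of and into a queue, counting dummy units. Let $\mu=\kappa+\max_{i,k,m}R_{i,k}/r^{(m)}$. A queue holding at least $\mu$ units never needs dummy units, so
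\[
Q_i^c(t+1)\le Q_i^c(t)-o_i^c(t)\,1\{Q_i^c(t)\ge\mu\}+n_i^c(t)+a_i^c(t).
\]
Also $\|\mathbf Q(t+1)-\mathbf Q(t)\|\le C(1+|\mathbf a(t)|)$. Square the display and use $Q_i^co_i^c\,1\{Q_i^c<\mu\}\le\mu^2$. Summing over the queues gives
\begin{equation}\label{eq:sq}
\tfrac12|\mathbf Q(t+1)|^2\le\tfrac12|\mathbf Q(t)|^2+\mathbf Q(t)\cdot\mathbf a(t)-D(t)+C(1+|\mathbf a(t)|^2),
\end{equation}
where now $D(t)=\sum_{i,c}Q_i^c(t)(o_i^c(t)-n_i^c(t))$.

Put $F(\mathbf Q,s)=VH^{\mathbf z}(\mathbf Q/V,s)$ and $\bar F(\mathbf Q)=\sum_s\pi_sF(\mathbf Q,s)$. With known laws, the decision rules and \eqref{eq:U} give $\E\{D(t)|\F_t\}-Vh(t)=F(\mathbf Q(t),S(t-1))$.

For empirical laws, let $J(w)=\{j:W_{ij}^c>w\}$. Then
\[
\omega_i^c(g)=\int_0^\infty\Pr\Bigl(\max_{j\in J(w)}g_{ij}(t)\ge g\Bigm|S(t-1)=s\Bigr)dw.
\]
Let $\eta_t'$ be the largest error in these tail probabilities, over all nodes, states, receiver sets and thresholds. The samples that follow successive visits to a state are i.i.d., so $\eta_t'\to0$ with probability $1$ by the Glivenko--Cantelli theorem. Each $\omega_i^c$ is in error by at most $\eta_t'\|\mathbf Q(t)\|$, and each code has total rate at most $\kappa$. With $\eta_t=2N\kappa\eta_t'$, or $\eta_t=0$ for known laws, we obtain
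\begin{equation}\label{eq:greedy}
\E\{D(t)|\F_t\}-Vh(t)\ge F(\mathbf Q(t),S(t-1))-\eta_t\|\mathbf Q(t)\|.
\end{equation}

\emph{The Markov state.} The function $F(\cdot,s)$ is $C$-Lipschitz and vanishes at $0$. Let $Z=(I-\Pi+\Pi_\infty)^{-1}$, where every row of $\Pi_\infty$ is $\pi$, and put $u(\mathbf Q,s)=\sum_{s'}Z_{ss'}F(\mathbf Q,s')$. Then $u(\cdot,s)$ is also $C$-Lipschitz and vanishes at $0$. Since $(I-\Pi)Z=I-\Pi_\infty$,
\begin{equation}\label{eq:poisson}
u(\mathbf Q,s)-\sum_{s'}\Pi_{ss'}u(\mathbf Q,s')=F(\mathbf Q,s)-\bar F(\mathbf Q).
\end{equation}
Define $Y(t)=\frac12|\mathbf Q(t)|^2-u(\mathbf Q(t),S(t-1))+C_0$, with $C_0$ chosen so that $Y(t)\ge\frac14|\mathbf Q(t)|^2$. By \eqref{eq:sq} and the Lipschitz property, $Y(t+1)-Y(t)\le G(t)+b(t)$, where
\[
G(t)=\mathbf Q(t)\cdot\mathbf a(t)-D(t)-u(\mathbf Q(t),S(t))+u(\mathbf Q(t),S(t-1))
\]
and $b(t)=C(1+|\mathbf a(t)|^2)$. Set $B=\E\,b(t)$.

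By \eqref{eq:greedy} and \eqref{eq:poisson},
\[
\E\{G(t)|\F_t\}+Vh(t)\le\mathbf Q(t)\cdot\lam-\bar F(\mathbf Q(t))+\eta_t\|\mathbf Q(t)\|.
\]
Apply \eqref{eq:hbar} with $\mathbf q=\mathbf Q(t)/V$. For both $\epsilon'=0$ and $\epsilon'=\epsilon$, we get
\begin{equation}\label{eq:drift}
Y(t+1)-Y(t)+Vh(t)\le b(t)+V\bar h^{\mathbf z}(\lam+\epsilon'\one)-(\epsilon'-\eta_t)\|\mathbf Q(t)\|+\tilde G(t),
\end{equation}
where $\tilde G(t)=G(t)-\E\{G(t)|\F_t\}$ satisfies $\E\{\tilde G(t)^2|\F_t\}\le C\|\mathbf Q(t)\|^2$.

\emph{Convergence with probability $1$.} We use two standard results.
\begin{itemize}
\item If nonnegative adapted sequences satisfy $\E\{X_{t+1}|\F_t\}\le X_t+\beta_t-\zeta_t$ and $\sum_t\beta_t<\infty$ a.s., then a.s.\ $X_t$ converges and $\sum_t\zeta_t<\infty$ \cite{RS}.
\item If martingale differences satisfy $\sum_t\E\{\tilde G(t)^2|\F_t\}/t^2<\infty$ a.s., then their time average tends to $0$ a.s.\ \cite[Theorem~2.18]{HH}.
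\end{itemize}
By \eqref{eq:drift} with $\epsilon'=\epsilon$, the first result applies, for $t\ge1$, to
\[
X_t=\frac{Y(t)}{t^{5/4}},\qquad
\beta_t=\frac{B+V\bar w+[\eta_t-\epsilon/2]^+\|\mathbf Q(t)\|}{(t+1)^{5/4}},\qquad
\zeta_t=\frac{\epsilon\|\mathbf Q(t)\|}{2(t+1)^{5/4}}.
\]
Indeed, $[\eta_t-\epsilon/2]^+$ is eventually zero. Thus a.s.\ $\|\mathbf Q(t)\|=O(t^{5/8})$, which gives rate stability, and $\sum_t\|\mathbf Q(t)\|t^{-5/4}<\infty$. Together these imply $\sum_t\|\mathbf Q(t)\|^2/t^2<\infty$. So the time average of $\tilde G(t)$ tends to $0$, while that of $b(t)$ tends to $B$.

Average \eqref{eq:drift} with $\epsilon'=\epsilon$. Use $Y\ge0$, $\eta_t\to0$, and the lower bound $\bar h^{\mathbf z}(\lam)$ on the average cost from Theorem~\ref{thm:cap}(a). This gives \eqref{eq:backlog}. The time average of $\eta_t\|\mathbf Q(t)\|$ then tends to $0$, and averaging \eqref{eq:drift} with $\epsilon'=0$ gives \eqref{eq:cost}.

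\subsection{Part (b)}
Since $\kappa_P\le\kappa$, Lemma~\ref{lem:split} gives $U^{\mathbf z}_{i,k}(\mathbf q,s)\ge U^*_{i,k}(\mathbf q,s)/\gamma=U^*_{i,k}(\mathbf q/\gamma,s)$. Also $W_i(\mathbf q)\ge W_i(\mathbf q/\gamma)$. Hence $H^{\mathbf z}(\mathbf q)\ge H^*(\mathbf q/\gamma)$, and
\[
\mathbf q\cdot\lam-H^{\mathbf z}(\mathbf q)\le(\mathbf q/\gamma)\cdot(\gamma\lam)-H^*(\mathbf q/\gamma)\le\bar h^*(\gamma\lam).
\]
Taking the supremum over $\mathbf q$ proves the cost inequality. The inclusion follows because $\Lambda^\C$ is the set on which $\bar h^\C$ is finite.

\section{Proofs of Lemmas \ref{lem:order} and \ref{lem:split}}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:order}}
Let $g<g'$. The ratio of $g'/(1+g'z)$ to $g/(1+gz)$ is strictly decreasing in $z$. By \eqref{eq:rho}, $\rho_l(g')/\rho_l(g)$ is a weighted average of this ratio over $[z_l,z_{l-1}]$, so it is strictly increasing in $l$.

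Suppose that $g_l=g'$ and $g_{l+1}=g$. Then $\omega(g')\rho_l(g')\ge\omega(g)\rho_l(g)>0$. It follows that $\omega(g')\rho_{l+1}(g')>\omega(g)\rho_{l+1}(g)$, which contradicts the choice of $g_{l+1}$.

\subsection{Proof of Lemma \ref{lem:split}}
Write $\kappa$ for $\kappa_P$ and $\theta$ for $\theta(L,\kappa_P)$. The substitution $z=(e^{\kappa-x}-1)/\bar g$ turns $g\,\omega(g)(1+gz)^{-1}|dz|$ into $\psi_g(x)\,dx$, where
\begin{equation}\label{eq:psi}
\psi_g(x)=\frac{\omega(g)}{1+b_ge^x},\qquad b_g=\Bigl(\frac{\bar g}{g}-1\Bigr)e^{-\kappa}\ge0,\qquad 0\le x\le\kappa.
\end{equation}
Let $\psi=\max_g\psi_g$, which is non-increasing, and let $g(x)$ be a maximizer at $x$. With $I_l=[x_{l-1},x_l]$ and $\Delta_l=x_l-x_{l-1}$, put
\[
\Psi_l=\int_{I_l}\psi,\qquad A_l=\max_g\int_{I_l}\psi_g,\qquad \Psi=\sum_l\Psi_l,\qquad A=\sum_lA_l.
\]
We must show that $\Psi\le(1+50\theta)A$. The grid can be written as $x_l=\alpha v_l^2$, with $v_l=e^{\theta l}-1$ and $\alpha=L^2/\kappa$. Note that $\alpha\theta\le1$.

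\emph{Step 1: a monotone potential.} Let $\Phi_g=\psi_g-\psi_g'$. With $\chi=b_ge^x/(1+b_ge^x)\in[0,1)$, we have $\psi_g'=-\chi\psi_g$ and $\chi'=\chi(1-\chi)$. Hence
\[
\Phi_g=(1+\chi)\psi_g,\qquad \Phi_g'=-2\chi^2\psi_g\le0.
\]
Define $\Phi(x)=\Phi_{g(x)}(x)$, so that $0\le\Phi\le2\psi$.

Fix $x<y$ and let $f=\psi_{g(x)}-\psi_{g(y)}$. Then $f(x)\ge0\ge f(y)$. On $[x,y]$ we have $f-f'=\Phi_{g(x)}-\Phi_{g(y)}\le\Phi(x)-\Phi(y)$, because each $\Phi_g$ is non-increasing. Multiply this inequality at the point $u$ by $e^{x-u}$ and integrate over $[x,y]$. The left side integrates to $f(x)-e^{x-y}f(y)\ge f(x)$. Therefore
\begin{equation}\label{eq:key}
0\le\psi(x)-\psi_{g(y)}(x)\le(1-e^{x-y})\bigl(\Phi(x)-\Phi(y)\bigr).
\end{equation}
In particular, $\Phi$ is non-increasing.

\emph{Step 2: $\Psi-A\le16\theta\Psi$.} Let $\bar\Phi_l$ be the average of $\Phi$ over $I_l$, and let $\bar\Phi_{L+1}=0$. Then $\Phi(x_l)\ge\bar\Phi_{l+1}$. Using the threshold $g(x_l)$ on $I_l$, and \eqref{eq:key} with $y=x_l$, we get
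\[
\Psi_l-A_l\le\min\{\Delta_l,\Delta_l^2\}\,(\bar\Phi_l-\bar\Phi_{l+1}).
\]
Since $v_l-v_{l-1}\le\theta(1+v_l)$, we have $\Delta_l\le2\alpha\theta v_l(1+v_l)$. If $v_l\ge1/3$, this gives $\Delta_l\le8\theta x_l$. If $v_l<1/3$, it gives $\Delta_l^2\le\frac{64}9\alpha\theta^2x_l\le8\theta x_l$. Summation by parts now yields
\[
\Psi-A\le8\theta\sum_lx_l(\bar\Phi_l-\bar\Phi_{l+1})=8\theta\sum_l\Delta_l\bar\Phi_l=8\theta\int_0^\kappa\Phi\le16\theta\Psi.
\]

\emph{Step 3: $\Psi\le(3+2\theta)A$.} For $x\in I_l$, the threshold $g(x)$ shows that
\begin{equation}\label{eq:rect}
A_l\ge(x-x_{l-1})\psi(x).
\end{equation}
Let $l\ge2$. From $v_l=e^\theta v_{l-1}+v_1$ and $v_1\le v_{l-1}$, we get
\[
1\le\frac{\Delta_l}{\Delta_{l-1}}=e^\theta\frac{v_l+v_{l-1}}{v_{l-1}+v_{l-2}}\le e^\theta(e^\theta+2)\le3e^{2\theta}.
\]
On the initial part of $I_l$ of length $\Delta_{l-1}$, use $\psi\le\psi(x_{l-1})\le A_{l-1}/\Delta_{l-1}$. On the rest, use \eqref{eq:rect}. This gives
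\[
\Psi_l\le A_{l-1}+A_l\ln(\Delta_l/\Delta_{l-1})\le A_{l-1}+(2+2\theta)A_l.
\]
For $l=1$, let $u=\min\{1,\Delta_1\}$. Since $\psi_{g(0)}(x)\ge\psi(0)e^{-x}$, we have $A_1\ge u\psi(0)/2$. Also $\Delta_1\le(e^\theta-1)^2/\theta\le e^{2\theta}$. Splitting $I_1$ at $u$ gives
\[
\Psi_1\le u\psi(0)+A_1\ln(\Delta_1/u)\le(2+2\theta)A_1.
\]
Summing over $l$ proves the claim.

\emph{Step 4.} If $\theta\ge1/24$, then $3+2\theta\le1+50\theta$. Otherwise, Steps 2 and 3 give $\Psi-A\le16\theta(3+2\theta)A\le50\theta A$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In both parts, all scaling and complexity factors equal $1$, and each transmitter has one nonzero power level, $P=1$.

\subsection{Part (a)}
Node $1$ has a transmitter and no processor. Node $2$, the only destination, has a processor and no transmitter. Source data arrives at node $1$ at rate $\lambda$. Let $\omega(g)=\Pr(g_{12}(t)\ge g)$, and define $\psi_g$ and $\Psi$ as in Appendix~\ref{app:lem}. Put
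\[
\Psi^{(L)}=\sup_{|T|\le L}\int\max_{g\in T}\psi_g(x)\,dx.
\]
Take price $1$ at node $1$ and price $0$ at node $2$. Theorem~\ref{thm:cap}(a) and \eqref{eq:T} show that codes with at most $L$ thresholds need $\lambda\le\Psi^{(L)}$.

For arbitrary prices, let $W=\max_cW_{12}^c$. Then $U^*_{1,1}=\Psi W$. Every price at node $2$ is at most $MW_2$, and every price at node $1$ is at most $W+MW_2$. So, with a fast enough processor, Theorem~\ref{thm:cap}(c) applies to every $\lambda<\Psi$. It remains to find a law for which $\Psi\ge(1+c_0\theta)\Psi^{(L)}$.

\emph{The fading law.} Given $y_0>0$, $p>1$ and an integer $n$, put $y_j=y_0p^j$, $x_j=y_j-y_0$ and $\Delta_j=x_j-x_{j-1}$. We will always have $y_0\ge\min\{1,x_n\}$ and $x_n\le\kappa$. Set $\bar g=e^{x_n}-1$, and for $1\le j\le n$ define
\[
\phi_j(x)=y_{j-1}+\sum_{i\ge j}\Delta_ie^{x-x_i}=y_{j-1}(1+b_je^x),\qquad 0\le x\le x_n.
\]
The $b_j$ decrease, so the gains $g_j=\bar g/(1+b_je^{x_n})$ increase. Let the gain be supported on $g_1,\dots,g_n$, with $\omega(g_j)=y_0/y_{j-1}$. By \eqref{eq:psi}, $\psi_{g_j}=y_0/\phi_j$. Any other threshold is either useless or dominated by the next larger $g_j$. We drop the common factor $y_0$, since only a ratio matters.

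We have
\begin{equation}\label{eq:diff}
\phi_{j+1}(x)-\phi_j(x)=\Delta_j(1-e^{x-x_j}).
\end{equation}
So on the cell $[x_{j-1},x_j]$, the sequence $\phi_i(x)$ is non-increasing up to $i=j$ and non-decreasing afterwards. Moreover,
\[
\sum_{i>j}\Delta_ie^{x_j-x_i}\le\int_{x_j}^{x_n}e^{x_j-u}du\le\min\{1,x_n\}\le y_0.
\]
Hence $y_{j-1}\le\phi_j\le2y_j$ on the cell, and
\begin{equation}\label{eq:Psi}
\frac{n(p-1)}{2p}\le\Psi\le n(p-1).
\end{equation}

\emph{Case $\theta\le1$.} Take $n=2L$, $y_0=\min\{\kappa,L\}$ and $p^n=1+\kappa/y_0$. Then $x_n=\kappa$, and $p\le2$ because $p$ equals $e^{\theta/2}$ or $2^{1/(2L)}$. Let $\beta=1-e^{-\Delta_1/3}$.

By \eqref{eq:diff}, on the middle third of cell $j$ we have $\phi_i\ge\phi_j+\beta\Delta_j/2$ for every $i\ne j$. If $g_j\notin T$, the integral over this cell therefore loses at least
\[
\frac{\Delta_j}3\cdot\frac{\beta\Delta_j/2}{2y_j\cdot3y_j}\ge\frac{\beta(p-1)^2}{144}.
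\]
At least $L$ of the $g_j$ are missing from $T$. With \eqref{eq:Psi}, this gives $1-\Psi^{(L)}/\Psi\ge\beta(p-1)/288$.

If $\kappa\ge L$, then $p-1\ge\theta/2$ and $\Delta_1\ge L\theta/2\ge1/3$, so $\beta\ge1/10$. If $\kappa<L$, then $p-1\ge1/(3L)$ and $\Delta_1\ge\kappa/(3L)$, so $\beta\ge\kappa/(10L)$. Since $\theta\le\kappa/L^2$, both cases give $\beta(p-1)\ge\theta/30$. Thus $\Psi\ge(1+\theta/8640)\Psi^{(L)}$.

\emph{Case $1<\theta\le20$.} Use the network of the previous case for the smaller $\kappa'$ with $\theta(L,\kappa')=1$. The ratio is at least $1+1/8640\ge1+\theta/172800$.

\emph{Case $\theta>20$.} Take $y_0=L$, $p=2$ and $n=\lfloor L\theta/\ln2\rfloor\ge L\theta$. Then $x_n\le\kappa$, and $\Psi\ge n/4$ by \eqref{eq:Psi}. For each $j$,
\[
\int_0^{x_n}\frac{dx}{\phi_j(x)}\le\frac{x_j}{y_{j-1}}+\int_{x_j}^\infty\frac{e^{x_j-x}}{\Delta_j}\,dx\le3.
\]
Hence $\Psi^{(L)}\le3L$, and $\Psi/\Psi^{(L)}\ge\theta/12\ge1+\theta/30$.

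So $c_0=1/172800$ works in all cases.

\subsection{Part (b)}
Take a star with $n=N-1$ leaves, and fix $\tau\in(0,1)$. The gain from the center to leaf $d$ is $g_d=\tau^d$. Every leaf reaches the center with gain $\tau$, and the gains between leaves are $0$. The leaves are the destinations and have ample processing capacity. Data for leaf $d$ arrives at the center at rate $\varrho g_d$.

With one adaptive layer, serving leaf $d$ takes a fraction $\varrho g_d/\ln(1+g_d)\le\varrho(1+\tau)$ of the slots. If $\varrho<1/[n(1+\tau)]$, time sharing leaves spare capacity, so $\lam+\epsilon\one\in\Lambda^{\mathbf z}$ for small $\epsilon$. By Theorem~\ref{thm:main}(a), LA-DWCNC is then stable.

Now let the center use a fixed code with layer powers $P(l)$ and thresholds $\bar g_l$. Layer $l$ has rate at most $P(l)\bar g_l$. If $F_d$ is the total rate that leaf $d$ can decode, then
\[
\sum_d\frac{F_d}{g_d}\le\sum_lP(l)\sum_{d:\,g_d\ge\bar g_l}\frac{\bar g_l}{g_d}\le\frac1{1-\tau}.
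\]
All data for leaf $d$ must cross the link from the center to $d$. Since the code is time-shared among the commodities, stability requires $F_d>0$ for all $d$ and $\sum_d\varrho g_d/F_d\le1$. By the Cauchy--Schwarz inequality, $\sum_dg_d/F_d\ge n^2(1-\tau)$. Hence $\varrho\le1/[n^2(1-\tau)]$.

The ratio of the two limits on $\varrho$ is $n(1-\tau)/(1+\tau)$, which exceeds $(1-\delta)(N-1)$ for small $\tau$.

\end{document}
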